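\documentclass[12pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\title{Portfolio Selection in Insurance:\\ A Short Proof of Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Taflin's multiperiod mean--variance problem for an underwriting portfolio is
reconsidered. Its solution rests on the equivalence between the standard deviation
of the final result and the $L^2$ norm of the portfolio. This equivalence is derived
in a few lines, with explicit constants, from the positivity of a Gram matrix.
Existence and uniqueness then follow from one projection onto a convex set. The
Lagrange formula is also obtained. Examples show where the original statements
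need to be made precise.
\end{abstract}

\section{Introduction}
\label{Intro}

An insurer writes $N$ types of contracts at each of the dates $0,\ldots,\bar T$.
The vector $\eta(k)$ of amounts written at date $k$ may depend on the information
$\mathcal F_k$ available then. Contracts may stay open for several periods, and
all are settled by the date $\tau=\bar T+T$. Let $U(t,\eta)$ be the result
accumulated up to date $t$, and let $U(\infty,\eta)=U(\tau,\eta)$. Given an initial
equity $K(0)\geq0$, required returns on equity $c(t)\geq0$ and a risk level
$\sigma^2>0$, Taflin \cite{T1} imposes the following constraints, whose labels we keep:
\begin{itemize}
\item $C_3$) $E(U(t+1,\eta)-U(t,\eta))\geq c(t)\,(K(0)+E(U(t,\eta)))$ for $0\leq t<\tau$;
\item $C_4$) $\Var U(\infty,\eta)\leq\sigma^2$;
\item $C_6$) $\eta\geq0$, that is, $\eta_i(k)\geq0$ a.s.\ for all $i$ and $k$.
\end{itemize}
With $\mathcal C_0$ the set of adapted square integrable portfolios that obey them,
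the problem is to attain
\begin{equation}
 e_*=\sup_{\eta\in\mathcal C_0}E(U(\infty,\eta)).
 \label{Max}
\end{equation}
The main result of \cite{T1} is the existence and uniqueness of a solution
(Theorem~2.4 and Corollary~2.6 there). Its difficult part is Theorem~2.3 of
\cite{T1}, by which $\Var U(\infty,\eta)$ dominates a positive multiple of
$\|\eta\|^2$. The same estimate underlies the more general models of \cite{T2}.

Our proof uses one observation. If no combination of the contracts of date $k$ is
riskless, then their final results $u^\infty_1(k),\ldots,u^\infty_N(k)$ and
\emph{the constant} $1$ are linearly independent. So
$E((y+x\cdot u^\infty(k))^2)$ is comparable to $y^2+|x|^2$. By independence, we may
put the result of all earlier contracts in place of $y$, and $\eta(k)$ in place of
$x$. Doing this at each date bounds $E((y+U(\infty,\eta))^2)$ from both sides, for
every initial constant $y$. The variance is the case $y=-E(U(\infty,\eta))$.

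A recursion over the dates is already present in \cite[(C.8)]{T1}. There it comes
from an estimate of cross terms, and it gives only the lower bound for the second
moment. The upper bound is proved separately. The passage to the variance takes a
conditional variance computation and then a contradiction argument by weak
compactness, which yields no constant. The shortest other route known to us is to
adapt Schweizer's proof \cite{S} that the space of discrete time trading gains is
closed in $L^2$. That proof isolates the last position by a conditional variance,
controls its drift by the mean--variance tradeoff, subtracts it and proceeds
backwards. The argument given here has no cross terms, no splitting into drift and
noise and no compactness, and it gives the upper and lower bounds for the variance
and the second moment together. Its ingredients are classical. Adjoining the initial
capital to the gains is standard in quadratic hedging (cf.\ \cite{MS}), and positive
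definite second moment matrices of returns are basic to the multiperiod Markowitz
theory of \cite{LN}. The dilation argument that links (\ref{Max}) to variance
minimization is from \cite{T1}, and our treatment of the multipliers is the usual
perturbation method of convex programming (\cite{G}, \cite[\S29]{R}).

Three points in the statements of \cite{T1} need care.
\begin{itemize}
\item Its hypotheses ($H_1$) and ($H_3$) make $u^\infty(k)$ independent of
$\mathcal F_k$ and of the final results of the other dates. Independence of
$\mathcal F_k$ and of the earlier results must be understood \emph{jointly}. This is
how \cite{T1} uses it, in (C.2) and explicitly before (C.10). With separate
independence only, both the lower bound and uniqueness are false.
\item If $e_*=0$, then every feasible portfolio is optimal. Uniqueness therefore needs
$e_*>0$, unless $\mathcal C_0$ is a single point.
\item Lagrange multipliers need not exist. We give the exact condition under which they do.
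\end{itemize}

The results are stated in \S\ref{Model}. Appendix~\ref{Examples} records a
counterexample for each of the three points, and Appendix~\ref{Proofs} contains all
proofs. No result of \cite{T1} is used. The computational methods in Appendices A and
B of \cite{T1} are not our subject.

\section{The model and main results}
\label{Model}

Let $(\Omega,\mathcal F,P)$ carry a filtration $(\mathcal F_t)_{t\in\mathbb N}$, with
$\mathcal F_0$ trivial, and let $n=\bar T+1$ be the number of underwriting dates. For
$0\leq k<n$, the vector $u(k,t)\in L^2(\Omega,\mathcal F_t;\mathbb R^N)$ lists the
results, accumulated up to $t$, of the unit contracts written at $k$. It vanishes for
$t\leq k$ and equals its final value $u^\infty(k)$ for $t\geq\tau$. Portfolios are the
elements of the Hilbert space
\[
 \mathcal H=\bigoplus_{0\leq k<n}L^2(\Omega,\mathcal F_k;\mathbb R^N),
 \qquad (\xi,\eta)=\sum_{0\leq k<n}E(\xi(k)\cdot\eta(k)),
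\]
and $U(t,\eta)=\sum_{0\leq k<n}\eta(k)\cdot u(k,t)$. By the Schwarz inequality,
$\eta\mapsto E(U(t,\eta))$ is continuous. Hence there are $m,l_t\in\mathcal H$ with
\[
 (m,\eta)=E(U(\infty,\eta)),\qquad
 (l_t,\eta)=E(U(t+1,\eta))-(1+c(t))E(U(t,\eta)),
\]
and ($C_3$) reads $(l_t,\eta)\geq c(t)K(0)$. Let $\mathcal K$ be the closed convex set
defined by ($C_3$) and ($C_6$). We put
\[
 \mathfrak a(\eta)=E(U(\infty,\eta)^2),\qquad \mathfrak b(\eta)=\Var U(\infty,\eta),
\]
so that $\mathcal C_0=\{\eta\in\mathcal K\mid\mathfrak b(\eta)\leq\sigma^2\}$.

Throughout this section we assume, for $0\leq k<n$:
\begin{itemize}
\item $H_{1,3}$) $u^\infty(k)$ is independent of the $\sigma$-algebra $\mathcal G_k$
generated by $\mathcal F_k$ and $u^\infty(0),\ldots,u^\infty(k-1)$;
\item $H_2$) the covariance matrix of $u^\infty(k)$ is positive definite.
\end{itemize}
The Gram matrix of $1,u_1^\infty(k),\ldots,u_N^\infty(k)$ defines on
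$\mathbb R\times\mathbb R^N$ the quadratic form
\[
 q_k(y,x)=E\big((y+x\cdot u^\infty(k))^2\big).
\]
If $q_k(y,x)=0$, then $x\cdot u^\infty(k)$ is constant, so $x=0$ by ($H_2$), and then
$y=0$. Thus $q_k$ is positive definite. Let $\alpha$ be the smallest and $\beta$ the
largest of the eigenvalues of these $n$ matrices. Then
\begin{equation}
 \alpha\,(y^2+|x|^2)\leq q_k(y,x)\leq\beta\,(y^2+|x|^2),
 \label{Gram}
\end{equation}
and $0<\alpha\leq1\leq\beta$, since $q_k(1,0)=1$. The first theorem carries
(\ref{Gram}) from one date to $n$ dates. It contains Theorem~2.3 of \cite{T1}.

\begin{theorem}\label{ThNorm}
For all $y\in\mathbb R$ and $\eta\in\mathcal H$,
\begin{equation}
 \alpha^n(y^2+\|\eta\|^2)\leq E\big((y+U(\infty,\eta))^2\big)\leq\beta^n(y^2+\|\eta\|^2).
 \label{Main}
\end{equation}
In particular,
\begin{equation}
 \alpha^n\|\eta\|^2\leq\mathfrak b(\eta)\leq\mathfrak a(\eta)\leq\beta^n\|\eta\|^2.
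 \label{Norms}
\end{equation}
\end{theorem}

For $e\geq0$, let
\[
 \mathcal C_1(e)=\{\eta\in\mathcal K\mid(m,\eta)\geq e\},\qquad
 \mathcal C_2(e)=\{\eta\in\mathcal K\mid(m,\eta)=e\}.
\]
The next theorem solves problem (\ref{Max}) and the two minimization problems
associated with it in \cite{T1}.

\begin{theorem}\label{ThOpt}
(i) If $\mathcal C_1(e)$ (resp.\ $\mathcal C_2(e)$) is non-empty, then $\mathfrak b$
(resp.\ $\mathfrak a$) has exactly one minimizer on it.

(ii) Let $\mathcal C_0$ be non-empty. Then
$K(0)\sum_{t<\tau}c(t)\leq e_*<\infty$, and problem (\ref{Max}) has a solution.
If $e_*>0$, the solution is unique, has variance $\sigma^2$ and is the minimizer of
$\mathfrak b$ on $\mathcal C_1(e_*)$. If $e_*=0$, every element of $\mathcal C_0$ is a
solution.
\end{theorem}

In particular, uniqueness is automatic when the initial equity and at least one
required return are strictly positive.

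We turn to the Lagrange formula, which is not needed for the two theorems above. Let
$\mathfrak c=\mathfrak b$ and $\mathcal C=\mathcal C_1(e)$ (resp.\
$\mathfrak c=\mathfrak a$ and $\mathcal C=\mathcal C_2(e)$). Suppose that $\mathcal C$
is non-empty, and let $\hat\eta$ be the minimizer. By (\ref{Norms}),
$\mathfrak c(\eta)=(\eta,C\eta)$ for a bounded self-adjoint operator $C$ with bounded
inverse. Define $g:\mathcal H\to\mathbb R^{\tau+1}$ by
\[
 g_t(\eta)=(l_t,\eta)-c(t)K(0)\quad(0\leq t<\tau),\qquad g_\tau(\eta)=(m,\eta)-e.
\]
We call $p=(\lambda_0,\ldots,\lambda_{\tau-1},\mu)\in\mathbb R^{\tau+1}$ and
$\nu\in\mathcal H$ \emph{multipliers} if $\lambda_t\geq0$, $\mu\geq0$ (resp.\
$\mu\in\mathbb R$), $\nu\geq0$, if $p_tg_t(\hat\eta)=0$ for all $t$ and
$(\nu,\hat\eta)=0$, and if
\begin{equation}
 \hat\eta=C^{-1}\Big(\mu\,m+\sum_{0\leq t<\tau}\lambda_tl_t+\nu\Big).
 \label{Lagrange}
\end{equation}
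Formula (\ref{Lagrange}) says that $\hat\eta$ is the unique critical point of the
Lagrangian
\[
 h(\eta)=\tfrac12\mathfrak c(\eta)-p\cdot g(\eta)-(\nu,\eta).
\]
For $z\in\mathbb R^{\tau+1}$, call $\eta$ \emph{$z$-feasible} if $\eta\geq0$,
$g_t(\eta)\geq z_t$ for $t<\tau$, and $g_\tau(\eta)\geq z_\tau$ (resp.\
$g_\tau(\eta)=z_\tau$). Let $v(z)\in[0,\infty]$ be the infimum of
$\frac12\mathfrak c$ over the $z$-feasible portfolios. The last theorem gives
Theorem~2.7 of \cite{T1} in every case in which its conclusion is true.

\begin{theorem}\label{ThLag}
Multipliers exist if and only if, for some $L<\infty$,
\begin{equation}
 v(z)\geq v(0)-L|z|\quad\text{for all } z\in\mathbb R^{\tau+1}.
 \label{Stable}
\end{equation}
This holds whenever some element of $\mathcal C$ satisfies all the inequalities
($C_3$) strictly.
\end{theorem}

\appendix
\section{Appendix: The hypotheses}
\label{Examples}

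The following propositions show that none of the three qualifications made in
\S\ref{Intro} can be dropped. The examples have bounded contract results, so they meet
the moment assumptions of \cite{T1}.

\begin{proposition}\label{PrInd}
There is a model with $\bar T=1$, satisfying ($H_2$), in which $u^\infty(1)$ is
independent of $\mathcal F_1$ and, separately, of $u^\infty(0)$, but in which
$U(\infty,\xi)=0$ for some $\xi\neq0$ and problem (\ref{Max}) has several solutions,
although $e_*>0$.
\end{proposition}

\begin{proposition}\label{PrZero}
There is a model satisfying ($H_{1,3}$) and ($H_2$) in which $e_*=0$ and problem
(\ref{Max}) has several solutions.
\end{proposition}

\begin{proposition}\label{PrMult}
There is a model satisfying ($H_{1,3}$) and ($H_2$) in which $\mathcal C_1(1)$ is
non-empty and the minimizer of $\mathfrak b$ on it has no multipliers.
\end{proposition}

\section{Proofs}
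\label{Proofs}

\subsection{Proofs of results in \S\ref{Model}}

\noindent\textbf{Proof of Theorem \ref{ThNorm}.}
For $0\leq k\leq n$, put
\[
 Y_k=y+\sum_{0\leq j<k}\eta(j)\cdot u^\infty(j),\qquad
 S_k=E(Y_k^2)+\sum_{k\leq j<n}E(|\eta(j)|^2).
\]
For $k<n$, the pair $(Y_k,\eta(k))$ is $\mathcal G_k$-measurable, hence independent of
$u^\infty(k)$. Integrating first over $u^\infty(k)$, by Tonelli's theorem, gives
\[
 E(Y_{k+1}^2)=E\big(q_k(Y_k,\eta(k))\big).
\]
By (\ref{Gram}) and $\alpha\leq1\leq\beta$, it follows that
$\alpha S_k\leq S_{k+1}\leq\beta S_k$. Hence
$\alpha^nS_0\leq S_n\leq\beta^nS_0$, which is (\ref{Main}). To obtain (\ref{Norms}),
take $y=-E(U(\infty,\eta))$ in the lower bound and $y=0$ in the upper bound.
\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{ThOpt}.}
By (\ref{Norms}), $\mathfrak b^{1/2}$ and $\mathfrak a^{1/2}$ are Hilbert norms
equivalent to that of $\mathcal H$. A non-empty closed convex subset of a Hilbert space
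has exactly one point of least norm. This proves (i).

Let $\eta\in\mathcal K$. Starting from $U(0,\eta)=0$, constraint ($C_3$) gives
successively $E(U(t,\eta))\geq0$ for all $t\leq\tau$. Summing ($C_3$) over $t$ then gives
\[
 (m,\eta)\geq K(0)\sum_{t<\tau}c(t)\geq0.
\]
This proves the lower bound on $e_*$ and settles the case $e_*=0$. Moreover
$e_*<\infty$, since $\mathcal C_0$ is bounded by (\ref{Norms}).

Let $e_*>0$. We claim that the infimum of $\mathfrak b$ on $\mathcal C_1(e_*)$ is
$\sigma^2$. Note that $a\mathcal K\subset\mathcal K$ for $a\geq1$, because
$c(t)K(0)\geq0$. Choose $\eta_j\in\mathcal C_0$ with $0<(m,\eta_j)\to e_*$, and put
$a_j=e_*/(m,\eta_j)\geq1$. Then $a_j\eta_j\in\mathcal C_1(e_*)$ and
$\mathfrak b(a_j\eta_j)\leq a_j^2\sigma^2\to\sigma^2$. On the other hand, if some
$\eta\in\mathcal C_1(e_*)$ had $\mathfrak b(\eta)<\sigma^2$, then for $a$ slightly
larger than $1$ we would have $a\eta\in\mathcal C_0$ and $(m,a\eta)>e_*$, which is
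impossible. This proves the claim.

The solutions of (\ref{Max}) are the points of $\mathcal C_1(e_*)$ at which
$\mathfrak b\leq\sigma^2$. By the claim, these are the minimizers of $\mathfrak b$ on
$\mathcal C_1(e_*)$, and by (i) there is exactly one.
\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{ThLag}.}
The function $v:\mathbb R^{\tau+1}\to[0,\infty]$ is convex, and
$v(0)=\frac12\mathfrak c(\hat\eta)$ is finite. A subgradient at $0$ is a vector $p$ such
that $v(z)\geq v(0)+p\cdot z$ for all $z$. We use two standard facts about a proper
convex function on a finite dimensional space that is finite at $0$
\cite[Theorems 23.3 and 23.4]{R}: if it has no subgradient at $0$, then one of its
directional derivatives at $0$ is $-\infty$; and if it is finite near $0$, then it has
a subgradient at $0$. By the first fact, (\ref{Stable}) is equivalent to the existence
of a subgradient.

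Let $p$ be a subgradient. If the constraint of index $t$ is an inequality, then $v$ is
nondecreasing in $z_t$, so $p_t\geq0$. Every $\eta\geq0$ is $g(\eta)$-feasible, so
\[
 \tfrac12\mathfrak c(\eta)\geq v(g(\eta))\geq\tfrac12\mathfrak c(\hat\eta)+p\cdot g(\eta).
\]
Taking $\eta=\hat\eta$ shows that the nonnegative numbers $p_tg_t(\hat\eta)$ all
vanish. Hence $\hat\eta$ minimizes $\frac12\mathfrak c-p\cdot g$ on the cone
$\{\eta\geq0\}$. The gradient $\nu=C\hat\eta-\mu m-\sum_t\lambda_tl_t$ of this function
at $\hat\eta$ therefore satisfies $(\nu,\hat\eta)=0$, and $(\nu,\xi)\geq0$ for all
$\xi\geq0$. So $\nu\geq0$, and $p,\nu$ are multipliers.

Conversely, let $p,\nu$ be multipliers. The convex function $h$ is minimal at its
critical point $\hat\eta$. For every $z$-feasible $\eta$ we thus have
\[
 \tfrac12\mathfrak c(\eta)-p\cdot z\geq h(\eta)\geq h(\hat\eta)=v(0),
\]
so $p$ is a subgradient.

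Finally, let $\eta\in\mathcal C$ satisfy ($C_3$) strictly. Summing ($C_3$) as in the
previous proof gives $(m,\eta)>0$. For all small $z$, the portfolio
$(1+z_\tau/(m,\eta))\,\eta$ is $z$-feasible. So $v$ is finite near $0$, and the second
fact applies.
\hfill$\square$

\subsection{Proofs of results in Appendix \ref{Examples}}

In all three examples $\bar T=1$, $c(t)=0$ for all $t$, and $\mathcal F_t=\mathcal F$
for $t\geq2$. The variables $\epsilon_0,\epsilon_1,\delta_0,\delta_1$ are independent
and take the values $\pm1$ with probability $1/2$.

\bigskip
\noindent\textbf{Proof of Proposition \ref{PrInd}.}
Take $N=2$, $\tau=2$, $\sigma^2=2$ and $u(0,1)=0$. Let $\mathcal F_1$ be generated by
$\delta_0\delta_1$, and let
\[
 u^\infty(k)=(\delta_k,\;1-\delta_k+\epsilon_k),\qquad k=0,1.
\]
Then ($H_2$) holds. The pair $(\delta_1,\epsilon_1)$ is independent of
$\delta_0\delta_1$, and also of $(\delta_0,\epsilon_0)$, which gives the stated
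independence. The portfolio $\xi(0)=(1,0)$, $\xi(1)=(-\delta_0\delta_1,0)$ has
$U(\infty,\xi)=0$. For every $\eta\in\mathcal C_0$,
\[
 (m,\eta)=\eta_2(0)+E(\eta_2(1))
 =\operatorname{Cov}(U(\infty,\eta),\,\epsilon_0+\epsilon_1)\leq\sigma\sqrt2=2.
\]
The portfolio $\hat\eta(0)=\hat\eta(1)=(1,1)$ has final result
$2+\epsilon_0+\epsilon_1$, so it lies in $\mathcal C_0$ and is optimal. The same is
true of $\hat\eta+\xi\geq0$.
\hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{PrZero}.}
Take $N=1$, $\tau=2$, $\mathcal F_1$ trivial, $u(0,1)=0$ and $u^\infty(k)=\epsilon_k$.
All expected results vanish, and $\mathcal C_0$ is a quarter of a disc of radius
$\sigma$.
\hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{PrMult}.}
Take $N=1$ and $\tau=3$. Let $X$ be uniform on $]0,1[$ and independent of
$(\epsilon_0,\epsilon_1)$, let $\mathcal F_1$ be generated by $X$, and put
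\[
 u(0,1)=1,\quad u(0,2)=u^\infty(0)=1+\epsilon_0,\quad
 u(1,2)=-X,\quad u^\infty(1)=1+\epsilon_1.
\]
Both hypotheses hold. Writing elements of $\mathcal H$ as $(\eta(0),\eta(1))$, we have
\[
 m=(1,1),\quad l_0=(1,0),\quad l_1=(0,-X),\quad l_2=(0,1+X).
\]
The constraints $(l_1,\eta)\geq0$ and $\eta\geq0$ force $\eta(1)=0$. So
$\mathcal C_1(1)=\{(a,0)\mid a\geq1\}$ and $\hat\eta=(1,0)$. Since
$(\xi,C\hat\eta)=\operatorname{Cov}(U(\infty,\xi),\epsilon_0)=\xi(0)$ for all
$\xi\in\mathcal H$, we get $C\hat\eta=(1,0)$.

Suppose that multipliers exist. Then $\lambda_0=0$ and $\nu(0)=0$, because
$g_0(\hat\eta)>0$ and $\hat\eta(0)>0$. Apply $C$ to (\ref{Lagrange}). The first
component gives $\mu=1$, and the second gives
\[
 0=1-\lambda_1X+\lambda_2(1+X)+\nu(1)\geq1-\lambda_1X\quad\text{a.s.}
\]
This is impossible, since $P(\lambda_1X<1)>0$.
\hfill$\square$

\end{document}
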